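# Multilevel Nyström Approximation for Sparse Kernel Regression: Nearly Tight Bounds on Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many kernel evaluations are needed to recover an $s$-sparse kernel expansion from $n$ labels with Gaussian noise, as accurately as if the whole kernel matrix were known. We assume a bounded kernel and the restricted eigenvalue condition with constant $\beta$, and make no assumption on the rank. A multilevel version of the Nyström method needs only $\tilde O(n\beta^2)$ evaluations. Its convex form matches the standard error bound of the exact Lasso, and its exhaustive-search form attains the minimax rate. For $s\log n\lesssim\beta^2\ll n/\log n$, this cost is optimal up to logarithmic factors among all adaptive algorithms that access the kernel through its entries. If also $n\gg s^3\beta^2\log^2 n$, then every method that reads whole columns needs $\Omega(s\beta^2)$ of them, even if it chooses them using the labels. Column sampling is then suboptimal by a factor of $s$, up to logarithms.

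## Introduction

The Nyström method (Williams and Seeger 2001) avoids forming an $n\times n$ kernel matrix by reading a few of its columns. For kernel ridge regression, its cost is well understood. The number of columns can be taken nearly proportional to the effective dimension (Bach 2013; El Alaoui and Mahoney 2015; Musco and Musco 2017). For approximating the ridge solution, no other pattern of entries does substantially better in the worst case (Fernández, Woodruff, and Yasuda 2019). Further work has produced fast adaptive column selection (see Epperly 2026) and nearly optimal low-rank approximation from entries (Musco and Woodruff 2017; Bakshi, Chepurko, and Woodruff 2020).

Much less is known for sparse kernel regression. Xu, Jin, Shen, and Zhu (2015) proposed that a restricted eigenvalue condition, with constant $\beta$, should take the place of low rank. They bounded the recovery error through the spectral error of the Nyström approximation. Their analysis treats the residuals as worst-case, so it does not capture the averaging of random noise, and it gives no lower bound. Moreover, preserving the restricted eigenvalue by spectral perturbation calls for error $O(\sqrt n/\beta)$, for which the known guarantees use up to $\tilde O(\beta\sqrt n)$ columns. Oblivious sketches for sparse regression (Mai et al. 2023) are applied to the whole design, so they save no kernel evaluations.

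We determine the number of evaluations needed for full statistical accuracy under Gaussian noise, for bounded kernels that satisfy the same condition.

| Access to the kernel matrix | Sufficient | Necessary |
|---|---|---|
| Whole columns | $\tilde O(ns\beta^2)$ | $\Omega(ns\beta^2)$ |
| Arbitrary entries | $\tilde O(n\beta^2)$ | $\Omega(n\beta^2/\log^2 n)$ |

Both lower bounds are worst-case bounds that allow adaptive, label-dependent queries. Both need $\beta^2\gtrsim s\log n$. The first also needs $n\gg s^3\beta^2\log^2n$, and the second needs $n\gg\beta^2\log n$.

One always has $\beta^2\ge s/6$. When $\beta^2$ is of order $s\log n$, our method uses $\tilde O(ns)$ evaluations, about the cost of evaluating the true predictor on the training set. For large $n$, column sampling needs $\Omega(ns^2)$.

The saving has a simple source. Let $L=n/\beta^2$, and consider a component of the kernel matrix $K$ with eigenvalues below $2^{-j}L$. It matters only for coefficient vectors $h$ with $h^\top Kh\gtrsim2^j\|h\|_2^2$. Such vectors are redundant, and a random $2^{-j}$ fraction of their coordinates represents them. The columns of this component are also short, so a $2^{-j}$ fraction of the labels suffices to fit it. Each time we double the number of landmarks, we can therefore halve the number of points compared with them.

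Several ingredients are borrowed. Trading resolution against sample size is the principle of multilevel Monte Carlo (Heinrich 1998; Giles 2008). We use Maurey's sampling argument (Pisier 1981), a sampled primal–dual iteration in the spirit of Clarkson, Hazan, and Woodruff (2012), and shrinking radii as in Agarwal, Negahban, and Wainwright (2012). The lower bounds use changes of measure familiar from adaptive sensing (Arias-Castro, Candès, and Davenport 2013). They also use hidden clusters, as in Cesa-Bianchi, Mansour, and Shamir (2015) and Fernández, Woodruff, and Yasuda (2019).

## Multilevel Nyström Approximation for Sparse Kernel Regression

Let $K=[\kappa(x_i,x_j)]$ be an $n\times n$ positive semidefinite matrix with $K_{ii}\le1$ and $n\ge3$. We observe

$$y=K\alpha_*+\xi,\qquad \xi\sim N(0,\sigma^2I),\qquad |\operatorname{supp}\alpha_*|\le s\le n. \tag{1}$$

An algorithm sees $y$ and learns about $K$ only by evaluating entries. We assume the restricted eigenvalue condition (Bickel, Ritov, and Tsybakov 2009), normalized as in Xu et al. (2015). With $L=n/\beta^2$, it reads

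$$\|Kh\|_2\ge\sqrt L\,\|h_J\|_2\quad\text{whenever } |J|\le s\text{ and }\|h_{J^c}\|_1\le4\|h_J\|_1. \tag{2}$$

The algorithm is given $s,\beta,\sigma$, a bound $B\ge\|K\alpha_*\|_2/\sqrt n$, and a bound $\nu\ge\max_i\|Ke_i\|_2$. Condition (2) implies $L\le\min(n,\nu^2)$. The notation $\tilde O$ hides factors polylogarithmic in $n$ and $2+B/\sigma$. The letters $C,c$ denote positive universal constants. The effective dimension is

$$d(\mu)=\operatorname{tr}K(K+\mu I)^{-1}.$$

It satisfies $d(\mu)\le n/\mu$, and $d(\mu/t)\le t\,d(\mu)$ for $t\ge1$.

Let $\phi_i=\kappa(x_i,\cdot)$, and let $\mathcal H$ be the span of these functions, with RKHS norm $\|\cdot\|$. For operators, $\|\cdot\|$ is the spectral norm. Put $\Phi h=\sum_ih_i\phi_i$, so that $K=\Phi^*\Phi$ and $\|\Phi h\|\le\|h\|_1$. For a nonnegative diagonal matrix $W$ and $g\in\mathcal H$, write $\|g\|_W^2=\sum_iW_{ii}g(x_i)^2$. In particular, $\|g\|_I=\|\Phi^*g\|_2$.

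We use two kinds of sampling.

- A *sampling matrix of rate $p$* is diagonal, with independent entries equal to $1/p$ with probability $p$ and to $0$ otherwise.
- A *one-point sample* of $v\in\mathbb R^n$ equals $\|v\|_1\operatorname{sign}(v_i)e_i$ with probability $|v_i|/\|v\|_1$, and is $0$ if $v=0$. Its mean is $v$.

**Levels.** Given a target error $\rho_*$ and a large universal constant $C_1$, set

$$M=\max\{1,\lceil\log_2(2B\beta/\rho_*)\rceil\},\qquad A=\lceil C_1M\log n\rceil,\qquad\Lambda=A^5,$$

$$q=\max\{0,\lfloor\log_2(\sqrt L/\Lambda)\rfloor\},\qquad\delta_j=2^{-j}L/\Lambda^2,\qquad\tau_j=\sqrt{A2^j}.$$

Then $q+1\le A$ and $\delta_q\le2\sqrt L/\Lambda$. For $1\le j\le q$,

$$2^j\le\sqrt L/\Lambda,\qquad2^j\delta_{j-1}=2L/\Lambda^2,\qquad\tau_j\le L^{1/4}/A^2. \tag{3}$$

Using Lemma 3 below and taking unions, choose landmark sets $S_0\subseteq\dots\subseteq S_q$ whose Nyström approximations satisfy

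$$\|K-\widehat K_j\|\le\delta_j. \tag{4}$$

Here $\widehat K_j=\Phi^*P_j\Phi$, where $P_j$ projects onto the span of $\{\phi_i:i\in S_j\}$. Put $\Pi_0=P_0$, $\Pi_j=P_j-P_{j-1}$ and $D_j=\Phi^*\Pi_j\Phi$.

**Stages.** Start from $a=0$ and run one stage for each of the radii $\rho=2^M\rho_*,\dots,4\rho_*,2\rho_*$. The output $\widehat\alpha$ is the final $a$. We describe a stage in units where $\rho=1$. That is, $y$ and $a$ are divided by $\rho$ beforehand, and the result is scaled back.

*Step 1: residual.* Let $a^{\rm top}$ keep the $s$ entries of $a$ of largest magnitude. Let $a'$ be $a^{\rm top}$ plus the average of $s$ independent one-point samples of $a-a^{\rm top}$. Read the columns in the support of $a'$, and form

$$r=y-\widehat K_0a-(K-\widehat K_0)a'.$$

*Step 2: pilot fit.* For $0\le j\le q$, draw a fresh sampling matrix $W_j$ of rate $2^{-j}$, with support $R_j$. Thus $W_0=I$. Read the entries in $(R_j\cup S_j)\times S_j$. Each level gets its own coefficient vector. For $\mathbf h=(h_0,\dots,h_q)$, define

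$$F(\mathbf h)=\sum_{j=0}^q\Pi_j\Phi h_j,\qquad\Psi(\mathbf h)=\|F(\mathbf h)\|_{W_q}^2-2\sum_{j=0}^q\langle W_jr,D_jh_j\rangle.$$

Let $\mathcal D$ be the convex set of tuples that satisfy

$$\|h_0\|_2\le1,\qquad\|h_0\|_1\le\sqrt s,\qquad\|F(\mathbf h)\|_{W_q}\le2\sqrt L,$$

$$\operatorname{supp}h_j\subseteq R_j,\qquad\|h_j\|_1\le A\sqrt s,\qquad\|\Pi_j\Phi h_j\|\le2L^{1/4}\qquad(0\le j\le q).$$

For $i\in R_j$, the entries read express $\Pi_j\phi_i$ as an explicit combination of landmarks. Hence both $\mathcal D$ and the restriction of $\Psi$ to it are known.

The *convex version* lets $\widehat{\mathbf h}$ minimize $\Psi$ over $\mathcal D$. The *exhaustive version* adds to this one minimization the constraint that $a+h_0$ be $s$-sparse. Both versions then form the convex set

$$\mathcal C=\{\mathbf h\in\mathcal D:\|F(\mathbf h)-F(\widehat{\mathbf h})\|_{W_q}\le\sqrt L/8\}.$$

*Step 3: reconciling the levels.* Put $\Gamma=2A\sqrt s$ and $T=9\Gamma^2$, and let $u_j^1=0\in\mathcal H$ for $1\le j\le q$. For $t=1,\dots,T$, choose

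$$\mathbf h^t\in\arg\min\big\{\|a+h_0\|_1:\ \mathbf h\in\mathcal C,\ \ \langle u_j^t,\Phi(h_0-h_j)\rangle\le\tau_j\text{ for }1\le j\le q\big\}. \tag{5}$$

For each $j\ge1$, draw a one-point sample $z_j^t$ of $h_0^t-h_j^t$ and read the corresponding column. Let $u_j^{t+1}$ be the projection of $u_j^t+\Phi z_j^t/(\Gamma\sqrt T)$ onto the unit ball of $\mathcal H$. Each $u_j^t$ is a combination of points whose columns have been read, so (5) is explicit.

Finally, set $\bar{\mathbf h}=T^{-1}\sum_t\mathbf h^t$ and replace $a$ by $a+\bar h_0$. If any program is infeasible, the algorithm stops and returns $0$.

## Main Results

We measure the estimation and prediction errors together by

$$\|h\|_\diamond=\max\big\{\|h\|_2,\ \|h\|_1/\sqrt s,\ \|Kh\|_2/\sqrt L\big\}.$$

**Theorem 1.** *Assume (1) and (2). For a sufficiently large universal constant $C_0$, set*

$$\rho_*=C_0\frac{\sigma\nu\sqrt{s\log n}}{L}\ \ \text{(convex version)},\qquad\rho_*=C_0\sigma\beta\sqrt{\frac{s\log(en/s)}n}\ \ \text{(exhaustive version)}.$$

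*With probability at least $9/10$, the algorithm achieves $\|\widehat\alpha-\alpha_*\|_\diamond\le\rho_*$ using*

$$\tilde O\big(n\,d(L)\big)\le\tilde O(n\beta^2)$$

*kernel evaluations. Apart from $\tilde O(s)$ columns, the entries it reads do not depend on the labels.*

**Remark.** The convex version uses only linear algebra and polynomially many explicit second-order cone programs. Up to constants, its $\ell_1$ and prediction bounds are those of the Lasso with the full matrix (Bickel, Ritov, and Tsybakov 2009).

The exhaustive rate is minimax over the class (2). Indeed, for $s\le cn$, even an estimator that knows $K$ has worst-case mean squared error at least $c\sigma^2s\log(n/s)/\nu^2$ (Candès and Davenport 2013). This matches whenever $\nu^2\le CL$, which holds for the instances below.

The cost $\tilde O(n\,d(L))$ is that of Nyström kernel ridge regression, with the restricted eigenvalue $L$ in the role of the ridge parameter. The next theorem shows that it is needed.

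**Theorem 2.** *Let $Cs\log n\le\beta^2\le n/C$ and $Q\ge n$. For every randomized adaptive algorithm that reads at most $Q$ entries, there is an instance of (1) and (2), with $\nu^2\le CL$, on which*

$$\|\widehat\alpha-\alpha_*\|_2^2\ge c\,\sigma^2s\min\Big\{1,\frac{\beta^4}{Q\log n}\Big\}$$

*with probability at least $1/2$.*

If also $\beta^2\log n=o(n)$, then squared error $O(\sigma^2s\beta^2\log n/n)$ requires $Q=\Omega(n\beta^2/\log^2n)$.

A *column algorithm* sees $y$ and the diagonal of $K$, and then reads adaptively chosen columns. It may process them in any way.

**Theorem 3.** *(a) Under (1) and (2), a column algorithm attains either guarantee of Theorem 1 with $\tilde O(s\beta^2)$ columns.*

*(b) Let $\beta^2\ge Cs\log n$ and $n\ge Cs^2\beta^2\log n$. For every randomized column algorithm that reads at most $cs\beta^2$ columns, there is an instance of (1) and (2), with $\nu^2\le CL$, on which*

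$$\|\widehat\alpha-\alpha_*\|_2^2\ge\frac{c\,\sigma^2}{s^2\log n}$$

*with probability at least $1/2$.*

The error in (b) decreases only logarithmically in $n$. It is of larger order than the minimax rate once $n\gg s^3\beta^2\log^2n$.

**Remark.** We do not use the bound $O(\lambda_{k+1}\sqrt{n/m}\log n)$ stated for $m$ uniform columns in Theorem 3 of Xu et al. (2015), because it does not hold. Take the familiar example $K=(I+\mathbf 1\mathbf 1^\top)/2$ (see Gittens 2011), with $n$ a power of two. It has a Hadamard eigenbasis, hence coherence $1$, and $\lambda_2=1/2$. Yet any $m<n$ columns leave a Schur complement of norm $(n+1)/(2m+2)$.

## Analysis

We prove the three theorems in order.

### Proof of Theorem 1

Call an event *typical* if it fails with probability $O(1/A)$. We use $O(M(q+1))$ typical events and one further event of probability at least $0.99$. For large $C_1$, they all hold with probability at least $9/10$. All constants in $O(\cdot)$ are independent of $C_0$ and $C_1$.

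**Lemma 1.** *Under (2), $s/6\le d(L)\le\beta^2$. Moreover, if $\|\alpha\|_1\le\|\alpha_*\|_1$, then*

$$\|\alpha-\alpha_*\|_\diamond\le2\|K(\alpha-\alpha_*)\|_2/\sqrt L.$$

*Proof.* We have $d(L)\le n/L=\beta^2$. For the lower bound, fix $J$ with $|J|=s$ and put $k=\lfloor s/2\rfloor$. The vectors supported on $J$ and orthogonal to the top $k$ eigenvectors of $K$ form a space of dimension at least $s/2$. The compression of $K$ to this space has trace at most $s$. The space therefore contains a unit vector $v$ with $v^\top Kv\le2$, and

$$L\le\|Kv\|_2^2\le2\lambda_{k+1}(K).$$

So at least $s/2$ eigenvalues each contribute at least $1/3$ to $d(L)$.

Next let $w=\alpha-\alpha_*$. The inequality $\|w_{J^c}\|_1\le\|w_J\|_1$ holds for $J=\operatorname{supp}\alpha_*$. Hence it also holds when $J$ indexes the $s$ largest entries of $|w|$. For this $J$,

$$\|w\|_1\le2\sqrt s\|w_J\|_2,\qquad\|w_{J^c}\|_2^2\le\|w_J\|_1^2/s\le\|w_J\|_2^2.$$

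Now apply (2). ∎

**Lemma 2.** *Let $W$ be a sampling matrix of rate $p$. Fix $v\in\mathbb R^n$ and $\epsilon\in(0,1]$. The following events are typical:*

$$|\operatorname{supp}W|\le Anp,\qquad\|Wv\|_1\le A\|v\|_1,\qquad\|\Phi(W-I)v\|\le\sqrt{A/p}\,\|v\|_2, \tag{6}$$

$$\big|\|g\|_W^2-\|g\|_I^2\big|\le\epsilon\|g\|_I^2+\frac A{\epsilon p}\|g\|^2\quad\text{for all }g\in\mathcal H. \tag{7}$$

*Proof.* Markov's inequality gives (6), since $\mathbb E\|\Phi(W-I)v\|^2\le\|v\|_2^2/p$.

For (7), put $\mu=A/(\epsilon^2p)$ and $\psi_i=(\Phi\Phi^*+\mu I)^{-1/2}\phi_i$. The operators $(W_{ii}-1)\psi_i\psi_i^*$ are independent and centered. Each has norm at most $\epsilon^2/A$, and so does the sum of their second moments. By the matrix Bernstein inequality (Tropp 2012), their sum has norm at most $\epsilon$, except with probability $2ne^{-3A/8}$. This is (7). ∎

We use the following form of the main theorem of Musco and Musco (2017). Consider an $n'\times n'$ positive semidefinite matrix with effective dimension $d'$ at level $\mu$. Recursive leverage score sampling finds $\tilde O(1+d')$ landmarks with Nyström error at most $\mu$, using $\tilde O(n'(1+d'))$ entries. The dependence on the failure probability is logarithmic.

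**Lemma 3.** *For $\delta>0$, one can typically find $\tilde O(1+d(\delta))$ landmarks with Nyström error at most $\delta$, using $\tilde O\big(n\min(1,1/\delta)(1+d(\delta))\big)$ evaluations. A uniform sample of size $\tilde O(n/\delta)$ also typically achieves this error.*

*Proof.* The Nyström error is the maximum of $\|g\|_I^2$ over unit vectors $g$ orthogonal to the landmarks. Draw $W$ of rate $p=\min(1,8A/\delta)$. By (7) with $\epsilon=1/2$, or trivially if $p=1$,

$$\|g\|_I^2\le2\|g\|_W^2+\tfrac\delta2\|g\|^2.$$

Taking all sampled points as landmarks proves the second claim.

For the first claim, apply the cited algorithm to the sampled points with $\mu=p\delta/4$. Then $\|g\|_W^2\le\frac\delta4\|g\|^2$ for $g$ orthogonal to its landmarks, which gives error at most $\delta$. Concavity of $X\mapsto\operatorname{tr}X(X+\frac\delta4I)^{-1}$ gives $\mathbb Ed'\le d(\delta/4)\le4d(\delta)$. Markov's inequality and (6) now bound the cost. ∎

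We next analyze one stage, in units where $\rho=1$, with $\alpha_*,\xi,\sigma$ rescaled accordingly. Put $h_*=\alpha_*-a$ and suppose that $\|h_*\|_\diamond\le1$. Since $\rho_*\le1$, both versions have $\sigma\sqrt s\le\sqrt L$. Define

$$\zeta=1/32,\qquad\mathcal E(\mathbf h)=\|\Phi^*F(\mathbf h)-Kh_*\|_2,\qquad\mathbf h^*=(W_0h_*,\dots,W_qh_*).$$

We repeatedly use the following consequence of (4):

$$\|\Phi^*\Pi_j\|^2\le\|\Phi^*(I-P_{j-1})\|^2\le\delta_{j-1}\qquad(j\ge1). \tag{8}$$

**Lemma 4.** *If $\|h_0\|_2\le1$ and $\|\Phi(h_0-h_j)\|\le2\tau_j$ for $1\le j\le q$, then*

$$\|Kh_0-\Phi^*F(\mathbf h)\|_2\le\zeta\sqrt L.$$

*Proof.* The difference equals $(K-\widehat K_q)h_0+\sum_{j\ge1}\Phi^*\Pi_j\Phi(h_0-h_j)$. By (3), (4) and (8), its norm is at most

$$\delta_q+2\sum_{j\ge1}\tau_j\sqrt{\delta_{j-1}}\le\big(2+2q\sqrt{2A}\big)\sqrt L/\Lambda\le\zeta\sqrt L.\qquad∎$$

The tuple $\mathbf h^*$ is a subsampled copy of the unknown correction. We need subsampling of coordinates to work only for this one vector, and not uniformly over sparse vectors.

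**Lemma 5.** *On the events specified in the proof, $\mathbf h^*\in\mathcal C$ and $\|\Phi(h_0^*-h_j^*)\|\le\tau_j$ for all $j$. Moreover, $\mathcal E(\mathbf h)\le7\zeta\sqrt L$ for all $\mathbf h\in\mathcal C$.*

*Proof.* **Feasibility.** Apply (7) to each $W_j$ with $\epsilon=1/A$. By (3), or trivially if $q=0$,

$$\big|\|g\|_{W_q}^2-\|g\|_I^2\big|\le(\|g\|_I^2+L)/A\quad\text{whenever }\|g\|^2\le16A\sqrt L. \tag{9}$$

The $\Pi_j$ have orthogonal ranges, so $\|F(\mathbf h)\|^2\le4A\sqrt L$ on $\mathcal D$. Thus (9) applies to these functions and to their differences. In particular, $\|F(\mathbf h)\|_I\le3\sqrt L$ on $\mathcal D$.

The $W_j$ are independent of $h_*$. By (6),

$$\|h_j^*\|_1\le A\sqrt s,\qquad\|\Phi(h_0^*-h_j^*)\|\le\tau_j.$$

Also $\|\Phi h_*\|^2\le\|h_*\|_2\|Kh_*\|_2\le\sqrt L$, so (3) gives $\|\Pi_j\Phi h_j^*\|\le2L^{1/4}$. Lemma 4 yields $\mathcal E(\mathbf h^*)\le\zeta\sqrt L$, and then (9) yields $\|F(\mathbf h^*)\|_{W_q}\le2\sqrt L$. Hence $\mathbf h^*\in\mathcal D$. Since $a+h_0^*=\alpha_*$, this tuple is feasible in both versions of Step 2.

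**The residual.** We have $\|a-a^{\rm top}\|_1\le\|a-\alpha_*\|_1\le\sqrt s$, so $\mathbb E\|\Phi(a-a')\|^2\le1$. Write

$$r=v+\xi,\qquad v=Kh_*+e,\qquad e=(K-\widehat K_0)(a-a').$$

Typically $\|e\|_2\le\sqrt{A\delta_0}\le\sqrt L/A$, and so $\|v\|_2\le2\sqrt L$. The vector $v$ is fixed before the $W_j$ are drawn.

**The loss.** For $\mathbf h\in\mathcal D$ and $F=F(\mathbf h)$, expanding the definition gives

$$\begin{aligned}\Psi(\mathbf h)={}&\mathcal E(\mathbf h)^2-\|Kh_*\|_2^2-2\langle\xi,D_0h_0\rangle\\&+\big(\|F\|_{W_q}^2-\|F\|_I^2\big)-2\langle e,\Phi^*F\rangle\\&-2\sum_{j\ge1}\langle\Phi(W_j-I)v,\Pi_j\Phi h_j\rangle-2\sum_{j\ge1}\langle D_jW_j\xi,h_j\rangle.\end{aligned}$$

The second line is $O(L/A)$ by the preceding bounds. By (6) and (3), each term of the first sum has magnitude at most $\tau_j\cdot2\sqrt L\cdot2L^{1/4}\le4L/A^2$.

For the second sum, (7), (8) and (3) give, for every $i$,

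$$\|W_jD_je_i\|_2^2=2^j\|\Pi_j\phi_i\|_{W_j}^2\le2^j(2\delta_{j-1}+A^22^j)\le4A^2L/\Lambda^2.$$

The matrices $W_j$ and $D_j$ are independent of $\xi$. So typically $|(D_jW_j\xi)_i|\le\sigma\sqrt A\,\|W_jD_je_i\|_2$ for all $i$. The second sum then has magnitude at most

$$q\cdot\frac{2\sigma A^{3/2}\sqrt L}{\Lambda}\cdot A\sqrt s=O(L/A).$$

These bounds are uniform on $\mathcal D$. From $\Psi(\widehat{\mathbf h})\le\Psi(\mathbf h^*)$ we obtain

$$\mathcal E(\widehat{\mathbf h})^2\le\zeta^2L+2\langle\xi,D_0(\widehat h_0-h_*)\rangle+O(L/A). \tag{10}$$

**Noise at level zero, convex version.** The columns of $D_0$ have norm at most $\nu+\sqrt{\delta_0}\le2\nu$. With probability at least $0.99$, therefore, $\|D_0\xi\|_\infty\le C\sigma\nu\sqrt{\log n}$. Since $\|\widehat h_0-h_*\|_1\le2\sqrt s$, the inner product in (10) is $O(L/C_0)$.

**Noise at level zero, exhaustive version.** For $|J|=\min(2s,n)$, let $\mathcal U_J$ be the set of vectors

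$$u=\sum_{j=0}^qD_jw_j,\qquad\operatorname{supp}w_0\subseteq J,\qquad\|w_j\|_1\le2A\sqrt s\ \ (j\ge1),\qquad\|u\|_2\le6\sqrt L.$$

Let $V_J$ be the Euclidean projector onto the span of the columns of $D_0$ indexed by $J$. Then

$$\langle\xi,u\rangle=\langle V_J\xi,u\rangle+\sum_{j\ge1}\langle D_j(I-V_J)\xi,w_j\rangle.$$

For $j\ge1$ the columns of $D_j$ have norm at most $\sqrt{\delta_0}$. Consequently

$$\mathbb E\sup_{u\in\mathcal U_J}\langle\xi,u\rangle\le6\sigma\sqrt{2sL}+2qA\sigma\sqrt{2s\delta_0\log(2n)}\le C\sigma\sqrt{sL}.$$

The supremum is a $6\sqrt L$-Lipschitz function of $\xi$. Gaussian concentration and a union bound over $J$ show that, with probability at least $0.99$, all these suprema are at most $C\sigma\sqrt{sL\log(en/s)}=O(L/C_0)$.

The vector $\widehat h_0-h_*=(a+\widehat h_0)-\alpha_*$ is $2s$-sparse. Hence $u=\Phi^*(F(\widehat{\mathbf h})-F(\mathbf h^*))$ lies in some $\mathcal U_J$. The inner product in (10) equals

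$$\langle\xi,u\rangle-\sum_{j\ge1}\langle D_j\xi,\widehat h_j-h_j^*\rangle.$$

Typically $\|D_j\xi\|_\infty\le\sigma\sqrt{A\delta_0}$ for $j\ge1$, so the last sum is $O(L/A)$.

In either version, the event of probability $0.99$ depends only on $\xi/\sigma$ and the landmarks. The same event therefore serves all stages.

**Conclusion.** For large $C_0$ and $C_1$, (10) gives $\mathcal E(\widehat{\mathbf h})\le2\zeta\sqrt L$. Thus $\|F(\mathbf h^*)-F(\widehat{\mathbf h})\|_I\le3\zeta\sqrt L$. The radius in the definition of $\mathcal C$ is $4\zeta\sqrt L$, so (9) shows that $\mathbf h^*\in\mathcal C$.

Conversely, for $\mathbf h\in\mathcal C$, (9) gives $\|F(\mathbf h)-F(\widehat{\mathbf h})\|_I\le5\zeta\sqrt L$. Hence $\mathcal E(\mathbf h)\le7\zeta\sqrt L$. ∎

**Lemma 6.** *Given the conclusions of Lemma 5, we have $\bar{\mathbf h}\in\mathcal C$ and $\|a+\bar h_0\|_1\le\|\alpha_*\|_1$. For each $j\ge1$, typically $\|\Phi(\bar h_0-\bar h_j)\|\le2\tau_j$.*

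*Proof.* Since $\|u_j^t\|\le1$, the tuple $\mathbf h^*$ is always feasible in (5). So $\|a+h_0^t\|_1\le\|\alpha_*\|_1$ for all $t$, and convexity gives the first two claims.

Fix $j$ and drop it from the notation. Put $w^t=h_0^t-h_j^t$, so that $\|\Phi z^t\|\le\|w^t\|_1\le\Gamma$. We use the regret argument of Zinkevich (2003). For every $u$ in the unit ball,

$$\|u^{t+1}-u\|^2\le\|u^t-u\|^2+\frac2{\Gamma\sqrt T}\langle u^t-u,\Phi z^t\rangle+\frac1T.$$

Summing over $t$ and maximizing over $u$ gives

$$\Big\|\sum_t\Phi z^t\Big\|\le\sum_t\langle u^t,\Phi z^t\rangle+\Gamma\sqrt T.$$

The martingale sums $\sum_t\Phi(z^t-w^t)$ and $\sum_t\langle u^t,\Phi(z^t-w^t)\rangle$ have second moments at most $T\Gamma^2$. Typically both have norm at most $\Gamma\sqrt{AT}$. By (5), $\langle u^t,\Phi w^t\rangle\le\tau_j$. Therefore

$$\Big\|\frac1T\sum_t\Phi w^t\Big\|\le\tau_j+3\Gamma\sqrt{A/T}=\tau_j+\sqrt A\le2\tau_j.\qquad∎$$

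Lemmas 4–6 give $\|K(a+\bar h_0-\alpha_*)\|_2\le8\zeta\sqrt L$. By Lemma 1,

$$\|a+\bar h_0-\alpha_*\|_\diamond\le16\zeta=\tfrac12.$$

Each stage thus halves the radius. In the original units, Lemma 1 with $\alpha=0$ gives the initial bound $\|\alpha_*\|_\diamond\le2B\beta\le2^M\rho_*$. The error bound follows by induction.

It remains to count evaluations. Since $\rho_*\ge\sigma\beta/\sqrt n$, we have $M,A=\tilde O(1)$. By Lemmas 1 and 3, $|S_j|=\tilde O(2^jd(L))$.

- **Choosing landmarks.** By (3), $\min(1,1/\delta_j)\le2^{-j}$. Each level therefore costs $\tilde O(n\,d(L))$.
- **The blocks $R_j\times S_j$.** By (6), $|R_j|\le An2^{-j}$. Each block has $\tilde O(n\,d(L))$ entries.
- **The blocks $S_j\times S_j$.** For $j\ge1$, we have $4^j\le L$ and $L\,d(L)\le n$, so $|S_j|^2=\tilde O(n\,d(L))$. For $j=0$, use $|S_0|\le n$.
- **Label-dependent columns.** Each stage reads at most $2s+qT=\tilde O(s)$ columns, and $s\le6d(L)$.

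Summing over levels and stages proves Theorem 1. ∎

### Proof of Theorem 2

We first record standard facts. Let $G$ be a $D\times n$ matrix with independent standard Gaussian or Rademacher entries, where $Cs\log n\le D\le n/C$. With probability at least $0.99$, both of the following hold (Vershynin 2012, Theorems 5.39 and 5.65).

- All $D$ singular values of $G$ lie in $[\sqrt n/2,2\sqrt n]$.
- Every $40000s$-sparse vector $v$ satisfies $\frac12\|v\|_2\le\|Gv\|_2/\sqrt D\le\frac32\|v\|_2$.

Split an arbitrary $v$ into blocks of $40000s$ coordinates, in order of decreasing magnitude. The $\ell_2$ norms of the blocks after the first sum to at most $\|v\|_1/(200\sqrt s)$. Hence

$$\frac{\|Gv\|_2}{\sqrt D}\ge\frac{\|v\|_2}2-\frac{\|v\|_1}{100\sqrt s}\quad\text{for all }v. \tag{11}$$

Vectors in the cones of (2) satisfy $\|h\|_1\le5\sqrt s\|h\|_2$.

In both lower bounds we choose a random instance and fix the algorithm's randomness. On invalid matrices, the algorithm is extended arbitrarily within its query budget.

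**The instance.** Let $D=\lfloor\beta^2/400\rfloor$. Take $G$ Gaussian with columns $g_i$, and let $X$ have rows $x_i=g_i/(2\sqrt D)$. Set $K_{ij}=\langle x_i,x_j\rangle$ for $i\ne j$, and $K_{ii}=1$.

On the event above, $K$ is $XX^\top$ plus a diagonal matrix with entries in $[0,1]$. For $h$ in a cone of (2), (11) gives

$$\|Kh\|_2\ge\Big(\tfrac1{18}\sqrt{n/D}-1\Big)\|h\|_2\ge\tfrac1{20}\sqrt{n/D}\,\|h\|_2\ge\sqrt L\|h\|_2.$$

Also $\|Ke_i\|_2^2\le\|K\|\le n/D+1\le CL$. So the instance is valid with probability at least $0.99$.

Choose distinct centers $j_1,\dots,j_s$ uniformly at random. For a small universal constant $c_1$, set

$$\alpha_*=\theta\sum_{k=1}^se_{j_k},\qquad\theta^2=c_1\sigma^2\min\{1,\beta^4/(Q\log n)\}.$$

**Flagged indices.** Let $m=\lceil100Q/n\rceil$. Flag every index involved in more than $m$ off-diagonal queries. Also flag the indices of the $2s$ largest entries of $\widehat\alpha$. The flagged set $\mathcal F$ always has size at most $n/50+2s\le(n-s)/40$.

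Fix $j_1,\dots,j_{s-1}$, and let $\mathbb P_j$ be the law with $j_s=j$. Let $\mathbb P_0$ be the law in which the last center is replaced by an independent point $x_0=g_0/(2\sqrt D)$ outside the data:

$$y=\theta\sum_{k<s}Ke_{j_k}+\theta Xx_0+\xi.$$

We claim that for each $j\notin\{j_1,\dots,j_{s-1}\}$,

$$\mathbb P_j(j\in\mathcal F)\le\mathbb P_0(j\in\mathcal F)+1/10. \tag{12}$$

Under either law, $\mathbb E|y_j-\xi_j|\le2\theta$, because $s\le D$. Replacing $y_j$ by $\xi_j$ therefore changes each law by at most $2\theta/\sigma$ in total variation. Make this replacement.

Now condition on $X_{-j}$, the matrix without row $j$. At a cost of $0.01$, assume $\|X_{-j}\|^2\le n/D$. Write $g=g_j$ under $\mathbb P_j$ and $g=g_0$ under $\mathbb P_0$. Up to a known shift, the remaining labels are

$$\frac\theta{2\sqrt D}X_{-j}g+\xi_{-j}.$$

Put $\omega^2=\theta^2n/(4D^2\sigma^2)$, which is at most $1/2$ for small $c_1$. The bound on $\|X_{-j}\|$ lets us decompose

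$$\xi_{-j}=\frac\theta{2\omega\sqrt D}X_{-j}w+\xi',$$

where $w\sim N(0,I_D)$ and $\xi'$ are independent Gaussian vectors. The labels are then the same function of $\xi'$, $\xi_j$ and

$$u=(\omega g+w)/\sqrt{1+\omega^2}\sim N(0,I_D)$$

under both laws. Reveal these three variables. With $\varrho=\omega/\sqrt{1+\omega^2}$, the conditional law of $g_j$ is $N(\varrho u,(1-\varrho^2)I)$ under $\mathbb P_j$, and $N(0,I)$ under $\mathbb P_0$.

Only off-diagonal queries involving $j$ now carry information. Stop the algorithm when it asks for an $(m+1)$st such query, since $j$ is then flagged. The event $j\in\mathcal F$ is thus determined by at most $m$ adaptive linear measurements of $g_j$, in directions chosen from the rows of $X_{-j}$.

Orthonormalize these directions in order. A new unit direction $b$ contributes the conditional relative entropy

$$\tfrac12\big[\varrho^2\langle b,u\rangle^2-\varrho^2-\log(1-\varrho^2)\big]\le\tfrac12\omega^2\big(\langle b,u\rangle^2+1\big).$$

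The directions span one of at most $n^m$ fixed subspaces, each of dimension at most $m$. So $\sum_b\langle b,u\rangle^2$ is bounded by a maximum of $n^m$ chi-squared variables with at most $m$ degrees of freedom. This maximum has expectation at most $Cm\log n$.

By the chain rule, the total relative entropy is at most $C\omega^2m\log n\le C'c_1$. For small $c_1$, Pinsker's inequality proves (12).

**Conclusion.** Averaging (12) over $j$ gives $\mathbb P(j_s\in\mathcal F)\le1/40+1/10=1/8$. The centers are exchangeable. By Markov's inequality, at least $s/2$ of them are unflagged with probability at least $3/4$.

On that event there are two cases. If every unflagged center has $\widehat\alpha_j\le\theta/2$, the squared error is at least $s\theta^2/8$. Otherwise the $2s$ largest entries of $\widehat\alpha$ all exceed $\theta/2$. At least $s$ of them are not centers, so the squared error is at least $s\theta^2/4$.

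Discarding the invalid instances and averaging proves the theorem. ∎

### Proof of Theorem 3

**Part (a).** Run the algorithm with $q=0$ and $\delta_0=L/(s\Lambda^2)$, using the uniform landmarks of Lemma 3. It reads $\tilde O(n/\delta_0+s)=\tilde O(s\beta^2)$ columns. The original choice of $q$ was needed only to bound the first term in Lemma 4. Since $\|h_0\|_1\le\sqrt s$ wherever that lemma is applied, we now have instead

$$\|(K-\widehat K_0)h_0\|_2\le\sqrt{\delta_0}\,\|h_0\|_1\le\sqrt L/\Lambda.$$

The rest of the proof is unchanged.

**Part (b): the instance.** Let $D=\lfloor\beta^2/C_2\rfloor$ for a large universal constant $C_2$. Put $N=sD$ and $\gamma=1/20$. Reserve $sN\le n/2$ indices for disjoint blocks $B_1,\dots,B_N$ of size $s$. Call the other indices ordinary, and give each an independent uniform cluster label $\pi(i)\in[N]$.

Let $G$ be a $D\times n$ Rademacher matrix. Let $Z$ be the orthogonal projector that subtracts the mean within each block and fixes the ordinary coordinates. Define $U\in\mathbb R^{N\times n}$ by $Ue_i=e_k$ for $i\in B_k$, and $Ue_i=\gamma e_{\pi(i)}$ for ordinary $i$. Set

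$$\Phi h=\frac1{\sqrt5}\Big(\frac{GZh}{\sqrt D},\ Uh\Big),\qquad K=\Phi^*\Phi.$$

Since $\|Zh\|_1\le2\|h\|_1$, we have $K_{ii}\le1$.

The $n'\ge n/2$ ordinary features are independent, with second moment $\frac15\operatorname{diag}(I/D,\gamma^2I/N)$. After whitening they have squared norm $D+N$. As $n\ge CN\log n$, the matrix Chernoff inequality (Tropp 2012) shows that their empirical second moment lies between $1/2$ and $3/2$ times its mean, with probability at least $0.99$. On this event,

$$\frac{\|GZh\|_2}{\sqrt D}+\frac{\|Uh\|_2}{\sqrt s}\le C\sqrt{D/n}\,\|Kh\|_2. \tag{13}$$

Let $b\in\mathbb R^N$ collect the block sums of $h$. Then $\|(I-Z)h\|_2=\|b\|_2/\sqrt s$ and $\|b-Uh\|_2\le\gamma\|h\|_1$. Applying (11) to $Zh$ and using (13), we obtain

$$\|h\|_2\le\|Zh\|_2+\|(I-Z)h\|_2\le C\sqrt{D/n}\,\|Kh\|_2+\Big(\frac1{25}+\frac1{20}\Big)\frac{\|h\|_1}{\sqrt s}.$$

On the cones of (2), the last term is at most $0.45\|h\|_2$. So (2) holds for large $C_2$. Moreover,

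$$\|Ke_i\|_2^2\le\|K\|\le\|G\|^2/D+\|U\|^2\le4n/D+s+n/N\le CL.$$

The instance is therefore valid with probability at least $0.98$.

Choose $k_*\in[N]$ uniformly. For a small universal constant $c_2$, set

$$\alpha_*=\frac\theta s\mathbf 1_{B_{k_*}},\qquad\theta=\frac{c_2\sigma}{\sqrt{s\log n}}.$$

Then $Z\alpha_*=0$. The labels have mean $\theta/5$ on $B_{k_*}$, mean $\gamma\theta/5$ on $\pi^{-1}(k_*)$, and mean zero elsewhere.

**Part (b): the search.** Let $\ell_k$ be the likelihood ratio of the labels on $B_k$, for mean $\theta/5$ against mean $0$. For ordinary $i$, let $\ell_i'$ be the likelihood ratio of $y_i$, for mean $\gamma\theta/5$ against mean $0$.

With probability at least $0.99$, all labels and all block sums of labels are $O(\sigma\sqrt{s\log n})$. For small $c_2$, all these ratios then lie in $[1/2,2]$. This event depends only on $y$.

Reveal $G$, which determines the diagonal of $K$. Say that reading column $i$ *opens* $k$ if $i\in B_k$ or $\pi(i)=k$. When this happens, reveal $k$, the set $\pi^{-1}(k)$, and whether $k=k_*$. This information determines the column.

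Condition on $G$, on labels $y$ as above, and on a history in which $k_*$ has not been opened. Let $N'$ be the number of unopened clusters. The posterior of $k_*$ and the unrevealed values $\pi(i)$ is supported on the unopened clusters, and is proportional to

$$\ell_{k_*}\prod_{i:\pi(i)=k_*}\ell_i'.$$

Summing over the unrevealed values gives $\ell_{k_*}\prod_i(\ell_i'+N'-1)$, where the product does not depend on $k_*$. Hence, for every unopened $k$ and every unrevealed ordinary $i$,

$$\mathbb P(k_*=k\mid\text{history})\le\frac4{N'},\qquad\mathbb P(\pi(i)=k_*\mid\text{history})=\frac{\ell_i'}{\ell_i'+N'-1}\le\frac2{N'}.$$

With $m\le N/20$ columns, the probability of opening $k_*$ or guessing it at the end is therefore at most

$$0.01+\frac{4(m+1)}{N-m}\le\frac14.$$

The $N$ possible vectors $\alpha_*$ are orthogonal and have norm $\theta/\sqrt s$. An estimate within $\theta/(2\sqrt s)$ of $\alpha_*$ would identify $k_*$. So the squared error is at least

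$$\frac{\theta^2}{4s}=\frac{c_2^2\sigma^2}{4s^2\log n}$$

with probability at least $3/4$. Discarding the invalid instances and averaging proves the theorem. ∎

## Conclusion

For bounded kernels that satisfy the restricted eigenvalue condition, sparse regression with Gaussian noise attains the full-matrix error bounds from $\tilde O(n\,d(n/\beta^2))\le\tilde O(n\beta^2)$ kernel evaluations. In the ranges of Theorems 2 and 3, this is optimal in the worst case up to logarithmic factors, while reading whole columns costs about $s$ times more.

The results count kernel evaluations. We have not optimized the arithmetic cost or the logarithmic factors, which are large, and we report no experiments. The lower bounds do not apply to algorithms that use the coordinates of the data directly. The exact error below the threshold $n\beta^2$ remains open, as does the corresponding question for classification.
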